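# Employees, Contractors, or Both? A Short Proof of the Optimal Service Deployment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu, Weng, and Xiao (2024) study a provider that can sell a standard service staffed by employees, an on-demand service staffed by contractors, or both. Their model has $M/M/1$ lead times, continuous staffing, and uniformly distributed waiting sensitivities and reservation rates. Their main theorem divides the plane of employee wages and contractor pool sizes into three deployment regimes. We give a short, self-contained proof. When each service is described by its market share and mean queue length, profit is the larger of two functions that are both affine in the employees' share. Full market coverage and the lead times of the hybrid regime then follow without subdividing the decision space. The argument also sharpens the theorem. For a positive wage and a positive pool, employees alone are never optimal in this model, and one nonincreasing curve separates the other two regimes. A fixed cost for the on-demand service restores an employee-only region, and the same method applies.

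**Key words:** blended workforce, staffing, pricing, lead time differentiation, threshold policy

## 1. Introduction

A delivery or ride platform can buy capacity by the hour from employees, or by the job from contractors who decide for themselves whether to work. It can also use the two workforces to sell a fast service and a slow service at different prices. The choice of workforce is therefore tied to the design of the service menu.

Lu, Weng, and Xiao (2024), henceforth LWX, analyze this joint decision in a queueing model. Their main result, Theorem 3, divides the pairs $(w_s,K)$ of hourly wage and contractor pool size into regimes $\mathcal S$, $\mathcal O$, and $\mathcal H$. In these regimes it is optimal to offer the standard service, the on-demand service, and both services, respectively. Their proof also describes the regimes by thresholds, shows that the hybrid deployment covers the market, and reduces its design to a search over one variable.

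That proof, the only earlier one we know of, uses five auxiliary lemmas and the solutions of both single-service problems. It eliminates one variable at a time. The first elimination splits the decision space into six regions and the second into seven, and the resulting boundary solutions must be compared.

### 1.1. Our Approach and Contributions

We address three questions.

1. *Why does the hybrid deployment serve everyone?* We hold mean queue lengths fixed, where LWX hold lead times fixed. Profit becomes $\max\{\Pi_1,\Pi_2\}$, with both functions affine in the employees' market share. If employees are worth hiring, that share should therefore be as large as possible. An optimal design also maximizes one $\Pi_j$ over the entire feasible set, so the order of the two lead times never enters as a constraint. These two observations replace the regional analysis (Theorem 1).

2. *Where are the regime boundaries?* For a positive wage, Regime $\mathcal S$ is just the edge $K=0$. The other two regimes are separated by a wage threshold (Theorem 1), which is nonincreasing in $K$ (Theorem 2).

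3. *Does the method depend on Regime $\mathcal S$ being degenerate?* It does not. With a fixed cost for the on-demand service, $\mathcal S$ has an interior and the threshold structure persists (Proposition 1).

The deployment theorem needs only Lemma 1 and the four short steps that prove Theorem 1. No result of LWX is used. We also drop their standing assumption that the standard service is profitable by itself.

### 1.2. Literature Review

**Blended workforces.** The model and the deployment theorem are due to LWX. Dong and Ibrahim (2020) study cost-minimizing staffing with fixed and flexible workers. Lobel, Martin, and Song (2024) compare employees and contractors in a newsvendor setting. Bai et al. (2019) study a platform with earnings-sensitive workers and impatient customers.

**Price and lead time differentiation.** Recovering prices from the indifferent customer types is the screening argument of Mussa and Rosen (1978); see Afèche (2013) for screening in queues. Our profit formula is that of Lemma A-1 of LWX in different variables, and we derive it again. LWX already use the queue length of the on-demand service as a variable. They also observe that the profit of the standard service alone is linear in demand once its lead time is optimized. Our contribution is to fix the queue lengths of both services, which exposes linearity in the hybrid problem itself.

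**Capacity choice and comparative statics.** Stidham (1992) shows that joint pricing and capacity problems can have boundary optima that first-order conditions miss. The proof of Theorem 2 uses an exchange argument in the style of Topkis (1978) and the classical benefit of pooling queues (Smith and Whitt 1981). Both are verified directly here.

**Outline.** Section 2 gives the model and its reformulation. Sections 3 and 4 treat one service and two services. Section 5 adds a fixed cost, and Section 6 concludes. Proofs are in the appendices.

## 2. Problem Formulation

We use the model of LWX. Subscripts $s$ and $o$ refer to the standard and on-demand services. The parameters $V,\Lambda,\mu_s,\mu_o,w_s$ are positive. The pool size $K$ is also positive, except in the trivial case $K=0$, in which the on-demand service is unavailable.

**Customer behavior.** Potential customers arrive at rate $\Lambda$ and have waiting sensitivity $\theta\sim U[0,1]$. Service $i$, with price $p_i$ and lead time $W_i$, gives utility $U_i=V-p_i-\theta W_i$. A customer takes a service of highest utility if that utility is nonnegative, and otherwise leaves. The resulting arrival rates are $\lambda_s$ and $\lambda_o$.

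**Service mechanism.** An open service has a real number $k_i>\lambda_i/\mu_i$ of workers and lead time $W_i=1/(k_i\mu_i-\lambda_i)$. Employees cost $w_sk_s$ per hour. Contractors receive $w_o$ per job and have reservation rates $r\sim U[0,1]$, so that

$$k_o=K\Pr(r\le \lambda_ow_o/k_o).\tag{1}$$

A closed service has no customers and no cost.

**Service deployment and pricing.** A *policy* of the service provider (SP) specifies the open services, their prices, $k_s$, and $w_o$, together with an equilibrium of the conditions above. Its profit is

$$p_s\lambda_s+p_o\lambda_o-w_sk_s-w_o\lambda_o .$$

Let $\pi^*$ be the optimal profit. Let $\pi^S$ and $\pi^O$ be the optimal profits when only the standard service (System S) or only the on-demand service (System O) may be opened.

Two conventions need comment. First, by (1), attracting $k_o\le K$ contractors costs at least $k_o^2/K$, and the wage $w_o=k_o^2/(K\lambda_o)$ achieves this cost. The proofs in LWX use $k_o^2=K\lambda_ow_o$ without the cap $k_o\le K$. All our results hold both with and without the cap.

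Second, if the two services have equal prices and equal lead times, we let the SP split the joining customers in any way. Any other splitting rule gives the same $\pi^*$, because Theorem 1 always provides an optimal policy without such a tie.

**Table 1. Variables and scaled parameters**

| Notation | Meaning |
|---|---|
| $x=\lambda_s/\Lambda,\quad y=\lambda_o/\Lambda$ | market shares |
| $L_i=\lambda_iW_i$ | mean number of customers in an open service $i$ (its queue length) |
| $m=k_o\mu_o/\Lambda=y+y/L_o$ | contractor capacity relative to the market |
| $v=V\Lambda$ | value of the whole market |
| $a=\sqrt{\Lambda w_s/\mu_s}$ | employee cost parameter |
| $\beta=\Lambda^2/(K\mu_o^2)$ | contractor cost parameter |

In this notation, contractor capacity $m$ costs $G_K(m)=\beta m^2$. If the cap is imposed, we set $G_K(m)=\infty$ for $m>K\mu_o/\Lambda$.

A *design* is a tuple $(x,y,L_s,L_o)$ with $x,y\ge0$, $x+y\le1$, and $L_s,L_o>0$. A service with share zero is closed, and its $L_i$ is arbitrary.

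**Lemma 1 (Reformulation).** *The optimal profit $\pi^*$ is the maximum over all designs of*

$$\Pi=x\Big(v-a^2-L_s-\frac{a^2}{L_s}\Big)+y(v-L_o)-2\min\{yL_s,\,xL_o\}-G_K\Big(y+\frac{y}{L_o}\Big).\tag{2}$$

*The restrictions $y=0$ and $x=0$ give $\pi^S$ and $\pi^O$, respectively. All three maxima are attained, and the design of every optimal policy maximizes $\Pi$. If an optimal policy has $x,y>0$, its prices for the faster and slower services are*

$$p_f=V-(x+y)\min\{W_s,W_o\},\qquad p_\ell=V-(L_s+L_o)/\Lambda.\tag{3}$$

Let $\Pi_1$ and $\Pi_2$ be (2) with the minimum replaced by $yL_s$ and by $xL_o$, respectively. On the set of all designs,

$$\Pi=\max\{\Pi_1,\Pi_2\},\quad\text{and each }\Pi_j\text{ is affine in }x.\tag{4}$$

When both services are open, $yL_s=\Lambda xyW_s$ and $xL_o=\Lambda xyW_o$. At a design of finite profit, $\Pi=\Pi_1$ therefore means $W_s\le W_o$, and $\Pi=\Pi_2$ means $W_s\ge W_o$.

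## 3. Portfolio of Single Service

### 3.1. System S: Standard Service

The first bracket in (2) is at most $v-a^2-2a$, with equality exactly when $L_s=a$. Hence

$$\pi^S=\max\{v-a^2-2a,\ 0\}.\tag{5}$$

Put $u=\sqrt{1+v}-1$, so that $v=u^2+2u$, and put $w_{\max}=\mu_su^2/\Lambda$. Then $\pi^S>0$ if and only if $w_s<w_{\max}$. In that case System S serves everyone, with lead time $a/\Lambda$ and price $V-a/\Lambda$.

### 3.2. System O: On-demand Service

At $x=0$, profit is $y(v-L_o)-G_K(m)$. This is less than $v$ at every design, and its maximum is attained. Thus

$$\pi^O<v,\quad\text{and }\pi^O\text{ does not depend on }w_s.\tag{6}$$

The deployment theorem needs nothing more about System O.

## 4. Portfolio of Differentiated Services: Hybrid Model

### 4.1. Optimal Service Deployment

For $0<y<1$ and $L>0$, define

$$
\begin{aligned}
C_1(y,L)&=(1-y)a^2+2a\sqrt{1-y^2}+yL+G_K(y+y/L),\\
C_2(y,L)&=(1-y)(a^2+2a)+(2-y)L+G_K(y+y/L).
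\end{aligned}
$$

**Theorem 1 (Optimal Service Deployment).** *In the model of Section 2, each $K>0$ has a threshold $\bar w(K)\in(0,w_{\max}]$ such that the set $\{w_s>0,\ K\ge0\}$ splits into the following regimes.*

- ***Regime $\mathcal S$*** *($K=0$). System S is optimal. For every $K>0$ it is strictly suboptimal.*
- ***Regime $\mathcal O$*** *($K>0$, $w_s\ge\bar w(K)$). System O is optimal. If $w_s>\bar w(K)$, no optimal policy uses employees.*
- ***Regime $\mathcal H$*** *($K>0$, $w_s<\bar w(K)$). Every optimal policy uses both workforces and serves the whole market. The two lead times differ, the prices are given by (3), and the faster service is strictly more expensive.*

*In Regime $\mathcal H$,*

$$\pi^*=v-\min\{C_j(y,L):\ j\in\{1,2\},\ 0<y<1,\ L>0\}.\tag{7}$$

*The pair $(y,L_o)$ of each optimal policy attains this minimum with either*

$$j=1,\quad W_s=\frac{a}{\Lambda\sqrt{1-y^2}}<W_o,\qquad\text{or}\qquad j=2,\quad W_s=\frac{a}{\Lambda(1-y)}>W_o.\tag{8}$$

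Problem (7) is a search over $y$ alone. Each $C_j$ is strictly convex in $L$ where it is finite. Setting its derivative to zero gives

$$\frac{L^3}{1+L}=2\beta y\quad(j=1),\qquad \frac{L^3}{1+L}=\frac{2\beta y^2}{2-y}\quad(j=2).\tag{9}$$

The best $L$ is the unique positive root. With the cap, one restricts to $y<K\mu_o/\Lambda$ and raises the root, if necessary, to the smallest feasible $L$.

Equations (3) and (8) also give $W_s>a/\Lambda$ and $p_s<V-a/\Lambda$. The standard service is thus slower and cheaper in Regime $\mathcal H$ than in System S, which is Theorem 4 of LWX.

Table 2 matches the components of the two proofs. LWX also include the condition $\pi^O\ge\pi^S$ in their description of $\mathcal O$. It holds automatically here, since $\pi^O=\pi^*>\pi^S$ in that regime.

**Table 2. Comparison of the two proofs**

| Conclusion | LWX | This paper |
|---|---|---|
| Profit formula | Lemma A-1: six subcases | Lemma 1: two marginal types |
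| Regime boundaries | Lemma A-5, Theorem 1, and a comparison of derivatives | Steps 1 and 2 |
| Full coverage | Lemma A-2: six regions and boundary comparisons | Step 3: an affine function |
| Standard lead time | Lemma A-3: seven regions and their comparison | Step 4: the AM–GM inequality |
| Reduction to one variable | Lemma A-4: with regional constraints | (7) and (9): without them |

Our description of $\mathcal S$ differs from the discussion in LWX, who associate that regime with a small pool or a low wage. Their formal statement remains true, but the regime contains no point with $w_s,K>0$. Moving a small share $y$ of the most patient customers to contractors saves an amount of order $y$, while those contractors cost only $O(y^2)$.

For example, take $\Lambda=30$, $V=2$, $\mu_s=\mu_o=1$, $w_s=0.3$, and $K=9$, so that $\pi^S=45$. The decisions

$$p_s=\tfrac{112}{59},\qquad p_o=\tfrac{11}{6},\qquad k_s=\tfrac{118}{3},\qquad w_o=\tfrac18$$

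support $\lambda_s=29.5$, $\lambda_o=0.5$, and $k_o=0.75$, and they earn more than $45.05$. This policy gains little and uses a fraction of a contractor, which the model allows. Section 5 shows how a fixed cost changes the conclusion.

### 4.2. Impacts of the Supply Pool

Theorem 1 gives a threshold in the wage for each pool size. The next result gives a threshold in the pool size for each wage.

**Theorem 2 (Monotone Switching Curve).** *For each $w_s>0$, the gain $\pi^*-\pi^O$ is nonincreasing in $K>0$. Consequently $\bar w(K)$ is nonincreasing. Moreover, $\bar w(K)\to w_{\max}$ as $K\downarrow0$, and $\bar w(K)\to0$ as $K\to\infty$.*

For a fixed wage $w_s<w_{\max}$, a growing pool therefore takes the SP from $\mathcal S$ to $\mathcal H$ to $\mathcal O$, with no return. The reason is that extra contractor capacity is worth at least as much to an SP without employees as to one with them.

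## 5. Extension: A Fixed Cost for the On-demand Service

Suppose that keeping the on-demand service open costs $F\ge0$ per hour. This adds $F$ to $G_K(m)$ for every $m>0$.

**Proposition 1 (Deployment with a Fixed Cost).** *On the set $\{0<w_s<w_{\max},\ K>0\}$, the gain $\pi^*-\pi^S$ is nondecreasing in both $w_s$ and $K$, and the gain $\pi^*-\pi^O$ is nonincreasing in both. Wherever both gains are positive, the conclusions of Theorem 1 for Regime $\mathcal H$ hold. System S is optimal whenever $a^2+2a\le F$.*

Within this set, System S stays optimal when the wage or the pool decreases, and System O stays optimal when either increases. For $F>0$, the employee-only region contains all sufficiently low wages.

## 6. Concluding Remarks

The structure of the hybrid regime comes from one property of the model. At fixed queue lengths and a fixed contractor share, profit is the maximum of two affine functions of the employees' share. This property uses the $M/M/1$ formula, the linear cost of employees, and the uniform waiting sensitivities. It does not use the form of the contractors' cost. We do not treat $M/M/k$ queues or other customer distributions, which LWX examine numerically.

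## References

Afèche P (2013) Incentive-compatible revenue management in queueing systems: Optimal strategic delay. *Manufacturing Service Oper. Management* 15(3):423–443.

Bai J, So KC, Tang CS, Chen X, Wang H (2019) Coordinating supply and demand on an on-demand service platform with impatient customers. *Manufacturing Service Oper. Management* 21(3):556–570.

Dong J, Ibrahim R (2020) Managing supply in the on-demand economy: Flexible workers, full-time employees, or both? *Oper. Res.* 68(4):1238–1264.

Lobel I, Martin S, Song H (2024) Frontiers in Operations: Employees vs. contractors: An operational perspective. *Manufacturing Service Oper. Management* 26(4):1306–1322.

Lu L, Weng X, Xiao L (2024) Service deployment in the on-demand economy: Employees, contractors, or both? arXiv:2411.06793.

Mussa M, Rosen S (1978) Monopoly and product quality. *J. Econom. Theory* 18(2):301–317.

Smith DR, Whitt W (1981) Resource sharing for efficiency in traffic systems. *Bell System Tech. J.* 60(1):39–55.

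Stidham S (1992) Pricing and capacity decisions for a service facility: Stability and multiple local optima. *Management Sci.* 38(8):1121–1139.

Topkis DM (1978) Minimizing a submodular function on a lattice. *Oper. Res.* 26(2):305–321.

## Appendix A. Proof of the Deployment Theorem

**Proof of Lemma 1.** A service without customers can be closed at no loss. Suppose both services have customers. Label them $f$ and $\ell$ so that $W_f\le W_\ell$, and let their shares be $x_f$ and $x_\ell$.

Utilities decrease in $\theta$, so the joining types form the interval $[0,x+y]$. If $W_f<W_\ell$, then $U_f-U_\ell$ increases strictly in $\theta$. Type $x_\ell$ is then indifferent between the services, and type $x+y$ has $U_f\ge0$. That is,

$$p_f\le V-(x+y)W_f,\qquad p_\ell=p_f-x_\ell(W_\ell-W_f).\tag{A-1}$$

If $W_f=W_\ell$, the prices must be equal, and (A-1) holds again. With one open service, the first relation holds with $x_\ell=0$. In all cases, revenue is at most

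$$v(x+y)-\Lambda\big(x_f^2W_f+2x_fx_\ell W_f+x_\ell^2W_\ell\big)=v(x+y)-xL_s-yL_o-2\min\{yL_s,xL_o\}.\tag{A-2}$$

With two open services, equality holds exactly at the prices (3).

Since $k_i\mu_i=\lambda_i(1+1/L_i)$, employees cost $a^2(x+x/L_s)$ and contractors cost at least $G_K(y+y/L_o)$. A policy therefore earns at most the value of $\Pi$ at its design.

Conversely, take a design with $\Pi>-\infty$. For its open services, use these staffing levels, the wage $w_o=k_o^2/(K\lambda_o)$, and equality in (A-1). Then

$$U_f=(x+y-\theta)W_f,\qquad U_\ell-U_f=(x_\ell-\theta)(W_\ell-W_f).$$

The prescribed shares thus form an equilibrium, and the policy earns $\Pi$.

It remains to show that the maxima are attained. If $L_i>v$, closing service $i$ does not lower (2), so we may assume $L_s,L_o\le v$. Allow $L_i=0$, with the conventions $0/0=0$ and $c/0=\infty$ for $c>0$. The ratios $x/L_s$ and $y/L_o$ are then lower semicontinuous. The function $G_K$ is nondecreasing and lower semicontinuous, with $G_K(\infty)=\infty$.

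Hence $\Pi$ is upper semicontinuous on a compact set. It attains its maximum there and on the faces $x=0$ and $y=0$. These maxima are nonnegative, so at a maximizer every open service has $L_i>0$. ∎

**Proof of Theorem 1.** If $K=0$, only System S is available. Let $K>0$.

*Step 1: System S is strictly suboptimal.* Fix $L_s=a$ and $0<L_o<\min\{a^2,v\}$, and let $y>0$ be small. Then $G_K(y+y/L_o)=O(y^2)$. If $\pi^S=0$, the choice $x=0$ earns $y(v-L_o)-O(y^2)>0$. If $\pi^S>0$, then by (5) the choice $x=1-y$ earns at least

$$\Pi_1=(1-y)\pi^S+y(v-L_o)-2ay-O(y^2)=\pi^S+y(a^2-L_o)-O(y^2)>\pi^S.$$

*Step 2: The wage threshold.* By (6), $\pi^O$ does not depend on $w_s$. The profit of a fixed design with $x>0$, if finite, is continuous and strictly decreasing in $w_s$. The set $I=\{w_s>0:\pi^*>\pi^O\}$ is therefore a union of intervals of the form $(0,w)$.

The set $I$ is nonempty, because $\pi^S\to v>\pi^O$ as $w_s\downarrow0$. It contains no $w_s\ge w_{\max}$, because the first bracket in (2) is then nonpositive and setting $x=0$ loses nothing. Thus $I=(0,\bar w(K))$ with $0<\bar w(K)\le w_{\max}$.

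For $w_s>\bar w(K)$, a design with $x>0$ and finite profit earns strictly less than it does at $\bar w(K)$, and so less than $\pi^O$. This proves the claims for Regime $\mathcal O$.

*Step 3: Full coverage.* Let $w_s<\bar w(K)$ and take any optimal design. It has $y>0$ by Step 1, and $x>0$ because $\pi^*>\pi^O$. Choose any $j$ with $\Pi_j=\Pi$ at this design. Since $\Pi_j\le\Pi$ everywhere, the design maximizes $\Pi_j$ over all designs.

Now vary $x$ alone. The function $\Pi_j$ is affine in $x$, equals $\pi^*$ at the optimal share, and is at most $\pi^O<\pi^*$ at $x=0$. Its slope is therefore positive, and optimality forces $x=1-y$.

*Step 4: Lead times and prices.* At $x=1-y$, the terms of $-\Pi_j$ that involve $L_s$ are

$$(1+y)L_s+\frac{a^2(1-y)}{L_s}\quad(j=1),\qquad (1-y)\Big(L_s+\frac{a^2}{L_s}\Big)\quad(j=2).$$

By the AM–GM inequality, their unique minimizers are

$$L_s=a\sqrt{\frac{1-y}{1+y}}\quad(j=1),\qquad L_s=a\quad(j=2).\tag{A-3}$$

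These values differ because $y>0$. If $W_s=W_o$, both choices of $j$ would be allowed in Step 3, and $L_s$ would have to equal both values. Hence $W_s\ne W_o$, and dividing (A-3) by $\lambda_s=\Lambda(1-y)$ gives (8). Lemma 1 gives the prices, and (A-1) shows that $p_f>p_\ell$.

Finally, for either $j$ and any $0<y<1$ and $L_o>0$, substituting $x=1-y$ and (A-3) gives $\Pi_j=v-C_j(y,L_o)$. This value is always at most $\pi^*$. It equals $\pi^*$ for the optimal design and its index $j$, which proves (7). ∎

## Appendix B. Supplemental Results and Proofs

Let $R$ be expression (2) without its last term, that is, profit before contractors are paid. Put $m_0=1+1/u$ and define the continuous function

$$\phi(m)=\begin{cases}u^2m,&0\le m\le m_0,\\ v-\dfrac1{m-1},&m\ge m_0.\end{cases}$$

**Lemma 2 (Value of Contractor Capacity).**

(a) *Let $0\le m\le m'$. Any design with contractor capacity $m'$ can be changed into one with capacity $m$ and the same $(x,L_s)$, so that $R$ falls by at most $\phi(m')-\phi(m)$.*

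(b) *The largest value of $R$ among designs with $x=0$ and capacity $m$ is $\phi(m)$.*

**Proof of Lemma 2.** (a) Assume $m<m'$. By passing through $m_0$ if necessary, it suffices to treat two cases.

If $m'\le m_0$, keep $L_o$ and multiply $y$ by $m/m'$. The minimum in (2) does not increase. Since $y=m'L_o/(1+L_o)$ and $v=u^2+2u$, the loss is at most

$$(m'-m)\frac{L_o(v-L_o)}{1+L_o}=(m'-m)\Big(u^2-\frac{(L_o-u)^2}{1+L_o}\Big)\le\phi(m')-\phi(m).$$

If $m\ge m_0$, keep $y$ and raise $L_o$ from $y/(m'-y)$ to $y/(m-y)$. Since $y\le1<m$, the increase is

$$\delta=\frac{y(m'-m)}{(m-y)(m'-y)}\le y\big(\phi(m')-\phi(m)\big).$$

The loss is at most $(y+2x)\delta$, and $y(y+2x)\le(x+y)^2\le1$.

(b) Applying (a) with target capacity zero shows that $R\le\phi(m)$ when $x=0$. Equality holds at $(y,L_o)=(m/m_0,\,u)$ if $m\le m_0$, and at $(y,L_o)=(1,\,1/(m-1))$ otherwise. ∎

**Proof of Theorem 2.** *Monotonicity.* Let $K<K'$, with cost parameters $\beta>\beta'$. Let $m$ be the capacity of an optimal System O design at $K$. Let $m'$ be the contractor capacity of an optimal unrestricted design at $K'$. Put $\underline m=\min\{m,m'\}$ and $\overline m=\max\{m,m'\}$. Then

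$$G_K(\underline m)+G_{K'}(\overline m)\le G_K(m)+G_{K'}(m').\tag{B-1}$$

For $m\le m'$ this is an identity. Otherwise both capacities are feasible for both pools, and the right side exceeds the left by $(\beta-\beta')(m^2-m'^2)$.

By Lemma 2,

$$
\begin{aligned}
\pi^*(K)&\ge \pi^*(K')+G_{K'}(m')-\phi(m')+\phi(\underline m)-G_K(\underline m),\\
\pi^O(K')&\ge\phi(\overline m)-G_{K'}(\overline m).
\end{aligned}
$$

Adding these inequalities and using (B-1) gives

$$\pi^*(K)+\pi^O(K')\ge\pi^*(K')+\phi(m)-G_K(m)=\pi^*(K')+\pi^O(K).$$

Hence $\pi^*-\pi^O$ is nonincreasing in $K$, and so is $\bar w$.

*Small pools.* Since $y\le m$, we have $\pi^O\le\max_{m\ge0}(vm-\beta m^2)=v^2/(4\beta)$, which tends to zero as $K\downarrow0$. Any fixed $w_s<w_{\max}$ has $\pi^S>0$, so $w_s<\bar w(K)$ for small $K$.

*Large pools.* Fix $w_s>0$ and suppose that $(w_s,K)\in\mathcal H$. Take an optimal design, with employee capacity $n=x+x/L_s>0$ and contractor capacity $m$. Its profit is nonnegative, so $a^2n\le v$ and $\beta m^2\le v$.

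Because $x+y=1$, we have $1/(\Lambda W_s)+1/(\Lambda W_o)=m+n-1$. By (A-2), revenue is therefore at most

$$v-\Lambda\min\{W_s,W_o\}\le v-\frac1{m+n-1}.$$

System O earns this last revenue by serving everyone with capacity $m+n$. That capacity is $O(\sqrt K)$, so it respects the cap for large $K$. The change in labor cost is

$$n\big(\beta(2m+n)-a^2\big)\le n\big(2\sqrt{\beta v}+\beta v/a^2-a^2\big).$$

For large $K$ this is negative, which contradicts optimality. Thus $\bar w(K)\le w_s$ for all large $K$. ∎

**Proof of Proposition 1.** The modified $G_K$ is still nondecreasing and lower semicontinuous, so Lemma 1 and (5) remain valid. Steps 3 and 4 require only $\pi^*>\max\{\pi^S,\pi^O\}$. They give the conclusions for the hybrid regime, and they show that in all cases

$$\pi^*=\max\Big\{\pi^S,\ \pi^O,\ \sup_{y,L}(v-C_1),\ \sup_{y,L}(v-C_2)\Big\}.$$

Subtract $\pi^S=v-a^2-2a$. The parts of the four expressions that depend on $a$ become

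$$0,\qquad a^2+2a,\qquad ya^2+2a\big(1-\sqrt{1-y^2}\big),\qquad y(a^2+2a).$$

Each is nondecreasing in $a$, so $\pi^*-\pi^S$ is nondecreasing in $w_s$.

By (2), $\pi^*$ is nondecreasing in $K$ and nonincreasing in $w_s$. Since $\pi^S$ does not depend on $K$, the gain $\pi^*-\pi^S$ is nondecreasing in $K$. Since $\pi^O$ does not depend on $w_s$, the gain $\pi^*-\pi^O$ is nonincreasing in $w_s$. The fixed costs cancel in (B-1), so the proof of Theorem 2 still shows that $\pi^*-\pi^O$ is nonincreasing in $K$.

Finally, a design with $y>0$ earns less than $v-F$. This is at most $\pi^S$ when $a^2+2a\le F$. ∎
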